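# On backward sampling in particle Gibbs without strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward sampling appears to make particle Gibbs insensitive to the length $T$ of the data record. Published proofs of this require many particles and a strong mixing condition, which in effect confines the state to a compact set. We study the bootstrap algorithm with multinomial resampling and any number $N\ge2$ of particles. Our main theorem assumes positive and bounded transition densities and potentials, one exponential moment of the posterior, and an initial law with relative entropy $O(T)$. It states that, at all but $K(\varepsilon)$ iterations, the current trajectory can be coupled with an exact posterior draw so that the two differ at an expected fraction at most $\varepsilon$ of the times. The number $K(\varepsilon)$ depends on neither $T$ nor $N$. The theorem covers Poisson autoregressions, stochastic volatility and random walks observed in noise, for arbitrary data with a bounded empirical moment. For a stationary model with continuous densities that generates its own data, the moment condition can be dropped when the sampler is in equilibrium: ergodic averages converge uniformly in $T$, in mean square averaged over time. For such data we also answer a question of Chopin and Singh, by showing that update rates are bounded below uniformly in time with backward sampling and decay geometrically without it.

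## 1. Introduction

The particle Gibbs sampler of Andrieu, Doucet and Holenstein [1] updates the hidden trajectory of a state-space model by running a particle filter conditionally on that trajectory. Whiteley [17] proposed to draw the new trajectory by a backward pass through the particles. Chopin and Singh [3] proved that this never increases asymptotic variances. Their experiments, on a Gaussian autoregression observed through Poisson counts, showed a far larger effect. With backward sampling, a few particles refresh the whole trajectory at a nearly constant rate. Without it, the early states hardly move. They left the explanation as an open problem.

The algorithm without backward sampling is known to be stable if $N$ grows at least linearly in $T$, under suitable conditions [2, 8]. Stability for fixed $N$ was obtained for blocked versions in [13], and for backward sampling by Lee, Singh and Vihola [7]. The closest result to ours is due to Karjalainen, Lee, Singh and Vihola [6]. They prove that the backward sampling kernel contracts the Hamming distance between trajectories. They deduce an $O(\log T)$ mixing time and, in their Remark 7, convergence of the time marginals on average, uniformly in $T$.

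Both [7] and [6] assume that the transition densities and the potentials are bounded above and below, uniformly in the state and in time, and that $N$ exceeds a threshold depending on these bounds. This excludes Gaussian dynamics, and so the example of [3]. The restriction is not just technical. On a non-compact space, one outlying observation can make the total variation mixing time exponential in $T$, so a general theorem must measure convergence differently.

We measure it by the fraction of times at which the trajectory differs from an exact posterior draw. Theorem 2 shows that, for every $N\ge 2$, this fraction is small at all but a bounded number of iterations, whatever $T$. The densities must be positive and bounded above, the posterior must have an exponential moment, and the initial relative entropy must be $O(T)$. Forgetting of the posterior is not assumed, and the data need not be bounded or come from the model. All smoothing marginals are then estimated to a given average accuracy at cost $O(T)$, with two particles. The theorem follows from an inequality (Theorem 3) which says that a sweep removes a definite amount of entropy per unit of time, unless the law is already close to the posterior or has escaped to infinity.

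Several ingredients of the proof are borrowed. The use of entropy per site goes back to Holley [5], and the passage from entropy to Hamming distance to Marton [10]. The exchange of two independent configurations is due to van den Berg [14]; see also [12]. Lemma 7 adapts the doubly conditional argument of [2, 8], and our level sets play the role of the local Doeblin sets of [4]. For the ordinary particle filter on non-compact spaces, stability as $N\to\infty$ is studied under tightness in [15] and under drift conditions in [16]. What is new here is the decomposition of the entropy lost in one sweep into contributions of separate time blocks, each of which is controlled without any estimate on the location of the other particles.

Section 2 defines the kernel. Section 3 states and proves the main result. Section 4 verifies its assumptions in standard models and examines its sharpness. Section 5 treats data generated by the model, including the question of update rates. Section 6 discusses what remains open.

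## 2. Definition of the sampler

### 2.1. Notation

We write $a{:}b=\{a,\dots,b\}$, $x_{a:b}=(x_a,\dots,x_b)$ and $n=T+1$. The state space $\mathcal X$ is Polish. Relative entropy is denoted by $H(\mu|\nu)$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We use the chain rule for $H$, its joint convexity, its decrease under Markov kernels, and the inequalities
$$2\|\mu-\nu\|^2\le H(\mu|\nu),\qquad \mu(F)\le H(\mu|\nu)+\log\nu(e^F)\quad(F\ge0). \tag{1}$$
For laws on $\mathcal X^{n}$, Ornstein's distance is
$$d(\mu,\nu)=\inf\ \frac1n\sum_{t=0}^T\mathbb P(X_t\ne \tilde X_t),$$
the infimum being over couplings of $X\sim\mu$ and $\tilde X\sim\nu$.

### 2.2. The target distribution

The hidden chain has initial density $m_0$ and transition densities $m_t(x_{t-1},x_t)$ with respect to $\sigma$-finite measures $\mathrm dx_t$. The potential $G_t$ is typically the likelihood of an observation $y_t$. All these functions are strictly positive. We add dummy states $x_{-1}$ and $x_{T+1}$, with $m_0(x_{-1},\cdot)=m_0$, $m_{T+1}=1$ and $G_{-1}=1$. The target is
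$$\mathbb Q(\mathrm dx_{0:T})=\frac1{\mathcal Z}\prod_{t=0}^Tm_t(x_{t-1},x_t)\,G_t(x_t)\,\mathrm dx_t .$$

### 2.3. The backward sampling kernel

Write $C_t=(X_t^1,\dots,X_t^N)$ for the particles at time $t$, and set
$$W_t^j=\frac{G_t(X_t^j)}{\sum_{j'}G_t(X_t^{j'})},\qquad \Phi_0=m_0,\qquad \Phi_t(x)=\sum_{j=1}^NW_{t-1}^j\,m_t(X_{t-1}^j,x).$$
One sweep from the trajectory $x_{0:T}$ has two steps.

1. *Forward pass.* For $t=0,\dots,T$, draw $B_t$ uniformly in $1{:}N$, set $X_t^{B_t}=x_t$, and draw the other $N-1$ particles independently from $\Phi_t$.
2. *Backward pass.* Draw $B_T'$ with probabilities $W_T^j$. For $t=T-1,\dots,0$, draw $B_t'$ with probabilities proportional to $W_t^j\,m_{t+1}(X_t^j,X_{t+1}^{B'_{t+1}})$. Return $(X_t^{B_t'})_{t\in0:T}$.

We denote the resulting kernel by $P$. It is the CPF-BS kernel of [3], with the ancestor labels integrated out. Let $\Gamma$ be the kernel that maps $x_{0:T}$ to $C=C_{0:T}$; its output does not include the labels $B_t$. The following fact is implicit in [3, Section 4].

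**Proposition 1.** *If $X\sim\mathbb Q$ and $C\sim\Gamma(X,\cdot)$, the backward pass samples from the conditional law of $B_{0:T}$ given $C$. Hence $P=\Gamma\Gamma^*$, where $\Gamma^*$ is the conditional law of $X$ given $C$, and $\mathbb QP=\mathbb Q$.*

*Proof.* The density of $(B,C)$ is $N^{-n}\mathbb Q(x_0^{b_0},\dots,x_T^{b_T})\prod_t\prod_{j\ne b_t}\Phi_t(x_t^j)$. As a function of $b$, it is proportional to
$$\prod_{t=0}^T\frac{m_t(x_{t-1}^{b_{t-1}},x_t^{b_t})\,G_t(x_t^{b_t})}{\Phi_t(x_t^{b_t})}, \tag{2}$$
and so to $W_T^{b_T}\prod_{t\ge1}W_{t-1}^{b_{t-1}}m_t(x_{t-1}^{b_{t-1}},x_t^{b_t})/\Phi_t(x_t^{b_t})$. This is the law of $B'$. ∎

## 3. Convergence uniformly in the horizon

**Assumption (B).** $0<G_t\le1$ and $0<m_t\le1$ for all $t$.

This only asks that $\sup G_t$ and $\sup_xm_t(x,x')$ be finite. Rescaling $G_t$, or absorbing a function of $x_t$ into $\mathrm dx_t$, changes neither $\mathbb Q$ nor $P$.

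We call measurable functions $V_t:\mathcal X\to[0,\infty]$, $t\in0{:}T$, *level functions* if, for every finite $v\ge0$, the sets $D_t(v)=\{V_t\le v\}$ satisfy the following:

- $G_t\ge e^{-v}$ on $D_t(v)$;
- $m_t\ge e^{-v}$ on $D_{t-1}(v)\times D_t(v)$;
- $D_t(v)$ is empty or has $\mathrm dx_t$-measure at least $e^{-v}$.

The dummy states have level $0$. For a law $\mu$ on trajectories, let
$$\tau_\mu(v)=\frac1n\sum_{t=0}^T\mu\{V_t(X_t)>v\}.$$
This is linear in $\mu$, and $|\tau_\mu(v)-\tau_\nu(v)|\le d(\mu,\nu)$.

**Assumption (V).** There are level functions, a constant $\kappa>0$ and a nondecreasing $\varphi:[0,\infty]\to[0,\infty]$ with $\varphi(v)\to\infty$ as $v\to\infty$, such that
$$\log\mathbb Q\Big(\exp\sum_{t=0}^T\varphi(V_t(X_t))\Big)\le\kappa n .$$

Strong mixing is the case where the $V_t$ equal a constant. In general $\varphi$ may grow arbitrarily slowly, and the assumption concerns a sum over time, so it tolerates outliers.

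**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a finite $K=K(\varepsilon,\kappa,\varphi)$ with the following property. Let the model satisfy (B) and (V), let $T\ge0$ and $N\ge2$, and suppose that $H(\mu|\mathbb Q)\le\kappa n$.*

*(i) There are at most $K$ integers $k\ge0$ such that $d(\mu P^k,\mathbb Q)>\varepsilon$.*

*(ii) Let $(X^{(j)})_{j\ge0}$ be the chain with kernel $P$ and initial law $\mu$. For all measurable $f_t:\mathcal X\to[0,1]$ and all $k\ge K$,*
$$\frac1n\sum_{t=0}^T\mathbb E\Big[\Big(\frac1k\sum_{j=0}^{k-1}f_t(X_t^{(j)})-\mathbb Q(f_t)\Big)^2\Big]\le\varepsilon, \tag{3}$$
*where $\mathbb Q(f_t)$ is the posterior mean of $f_t(X_t)$.*

*If $\varphi(v)=v$, one may take $K=\exp\exp\{c(1+\kappa)/\varepsilon\}$ for an absolute constant $c$.*

The entropy condition allows an initial density as large as $e^{\kappa n}$ with respect to the posterior. In the first family of models in Section 4, it is met by a trajectory drawn from the prior. By (i), an iterate chosen uniformly among the first $k$ is within $\varepsilon+K/k$ of $\mathbb Q$.

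The proof is based on the entropy removed by one sweep,
$$\Delta(\mu)=H(\mu|\mathbb Q)-H(\mu P|\mathbb Q)\ge0 .$$

**Theorem 3.** *Assume (B), and let $(V_t)$ be level functions. For all $N\ge2$, all $\mu$ with $H(\mu|\mathbb Q)<\infty$, all $v,w\ge0$ and all integers $L\ge2$,*
$$d(\mu,\mathbb Q)\le2\tau_\mu(v)+2\tau_{\mathbb Q}(v)+\frac{2e^{2v}}L+6L\tau_\mu(w)+3e^{3L(w+1)}\sqrt{\frac{\Delta(\mu)}n}. \tag{4}$$

Assumption (V) does not appear here. It serves only to keep the iterates tight, and tightness is the exact condition.

**Corollary 4.** *Consider any family of models satisfying (B), each with its own horizon, level functions, $N\ge2$ and initial law $\mu$. With suprema taken over the family, suppose that $\sup H(\mu|\mathbb Q)/n<\infty$ and $\lim_{v\to\infty}\sup\tau_{\mathbb Q}(v)=0$. Then*
$$\lim_{k\to\infty}\sup\frac1k\sum_{j<k}d(\mu P^j,\mathbb Q)=0
\iff
\lim_{v\to\infty}\limsup_{k\to\infty}\ \sup\frac1k\sum_{j<k}\tau_{\mu P^j}(v)=0 .$$

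*Proof.* The direct implication follows from $\tau_{\mu P^j}\le\tau_{\mathbb Q}+d(\mu P^j,\mathbb Q)$. For the converse, average (4) over the laws $\mu P^j$, $j<k$. Since $\sum_j\Delta(\mu P^j)\le H(\mu|\mathbb Q)$, the average of the square roots is at most $\{H(\mu|\mathbb Q)/(nk)\}^{1/2}$. Now let $k$, $w$, $L$ and $v$ tend to infinity, in this order. ∎

We first deduce Theorem 2 from (4). The rest of the section proves (4).

### 3.1. Proof of Theorem 2

Since $H(\mu P^k|\mathbb Q)\le\kappa n$, the second inequality in (1) and Markov's inequality show that $\tau_{\mathbb Q}(v)$ and every $\tau_{\mu P^k}(v)$ are at most $\tau(v)=2\kappa/\varphi(v)$. Choose $v$, then $L$, then $w$, so that each term of
$$a=4\tau(v)+2e^{2v}/L+6L\tau(w)$$
is at most $\varepsilon/12$. Put $b=3e^{3L(w+1)}$ and $K=16(\kappa+1)b^2/\varepsilon^2$. When $\varphi(v)=v$, we can take $v=96\kappa/\varepsilon$, $L=\lceil24e^{2v}/\varepsilon\rceil$ and $w=144L\kappa/\varepsilon$, which gives the stated bound on $K$.

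(i) If $d(\mu P^k,\mathbb Q)>\varepsilon$, then (4) gives $\Delta(\mu P^k)\ge n\varepsilon^2/(4b^2)$. The numbers $\Delta(\mu P^k)$ sum to at most $\kappa n$, so this happens at most $K$ times.

(ii) Let $\bar f_t=f_t-\mathbb Q(f_t)$ and fix $j$. From $X^{(j)}$ and independent randomness, generate signs $U_t\in\{-1,1\}$ with conditional means $\bar f_t(X_t^{(j)})$. Let $\mu^u$ be the law of $X^{(j)}$ given $U_{0:T}=u$. The mutual information of $U$ and $X^{(j)}$ is at most $n\log2$, so
$$\mathbb E\,H(\mu^U|\mathbb Q)\le H(\mu P^j|\mathbb Q)+n\log 2\le(\kappa+1)n .$$
Given $U$, the law of $X^{(j+i)}$ is $\mu^UP^i$. Hence, for $i\ge0$,
$$r_{j,i}:=\frac1n\sum_t\mathbb E\big[\bar f_t(X_t^{(j)})\bar f_t(X_t^{(j+i)})\big]
=\frac1n\sum_t\mathbb E\big[U_t\bar f_t(X_t^{(j+i)})\big]\le\mathbb E\,d(\mu^UP^i,\mathbb Q).$$
Apply (4) to $\mu^UP^i$ and take expectations. By linearity, $\mathbb E\,\tau_{\mu^UP^i}=\tau_{\mu P^{j+i}}\le\tau$. The entropy decrements telescope in $i$, so Cauchy–Schwarz gives
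$$\sum_{i=0}^{k-1-j}r_{j,i}\le ka+b\sqrt{k(\kappa+1)} .$$
The left side of (3) is at most $2k^{-2}\sum_{j<k}\sum_{i<k-j}r_{j,i}\le2a+2b\sqrt{(\kappa+1)/k}$. This is at most $\varepsilon$ for $k\ge K$. ∎

### 3.2. Comparison with an ideal block update

Let $r=\lfloor n/L\rfloor$, $s_i=iL-1$ for $i\in0{:}r$, and $s_{r+1}=T+1$. The times $S=\{s_1,\dots,s_r\}$ separate the blocks $I_i=(s_{i-1}+1){:}(s_i-1)$, $i\in1{:}(r+1)$. Their lengths satisfy $\ell_i\le L-1$. The last block may be empty, in which case it is omitted from sums.

Under $\mathbb Q$, given $X_S$, the blocks are independent, and the law $\pi_i$ of $X_{I_i}$ depends only on $X_{s_{i-1}}$ and $X_{s_i}$. Let $\Pi$ be the kernel that keeps $X_S$ and redraws the blocks independently from the $\pi_i$. This kernel is a device of the proof; the algorithm uses no blocks.

**Lemma 5.** *Under the hypotheses of Theorem 3,*
$$d(\mu,\mu\Pi)\le2L\tau_\mu(w)+e^{3L(w+1)}\sqrt{\Delta(\mu)/n}.$$

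*Proof.* Let $\mathbb P_\mu$ be the law of $(X,C)$ when $X\sim\mu$ and $C\sim\Gamma(X,\cdot)$, and define $\mathbb P_{\mathbb Q}$ likewise. Note that $\mathbb P_\mu\ll\mathbb P_{\mathbb Q}$. For a random variable $Z$ and a $\sigma$-field $\mathcal G$, write
$$h(Z|\mathcal G)=\mathbb E_\mu H\big(\mathbb P_\mu(Z\in\cdot\,|\mathcal G)\,\big|\,\mathbb P_{\mathbb Q}(Z\in\cdot\,|\mathcal G)\big).$$

*Step 1: splitting the entropy loss.* By Proposition 1, $H(\mu P|\mathbb Q)\le H(\mu\Gamma|\mathbb Q\Gamma)$. Also $H(\mathbb P_\mu|\mathbb P_{\mathbb Q})=H(\mu|\mathbb Q)$. The chain rule therefore gives $\Delta(\mu)\ge h(X|C)$. Apply it again, revealing first $X_S$ and then the blocks from left to right. Discarding the first term,
$$\Delta(\mu)\ge\sum_ih(X_{I_i}|\mathcal F_i,C_{I_i},C_{s_i:T}),\qquad
\mathcal F_i=\sigma(X_S,X_{0:s_{i-1}},C_{0:s_{i-1}}).$$
The particles $C_{s_i:T}$ are generated from $C_{s_i-1}$, $X_{s_i:T}$ and fresh randomness. Since $\mathbb Q$ is Markov, their $\mathbb P_{\mathbb Q}$-law given $(\mathcal F_i,C_{I_i},X_{I_i})$ depends only on $(X_S,C_{s_i-1})$. Thus, under $\mathbb P_{\mathbb Q}$, they are independent of $X_{I_i}$ given $(\mathcal F_i,C_{I_i})$. By convexity of $H$ in its first argument, removing them from the conditioning can only decrease $h$. Hence
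$$\Delta(\mu)\ge\sum_ih(X_{I_i}|\mathcal F_i,C_{I_i}). \tag{5}$$

*Step 2: one block.* The particles $C_{0:s_{i-1}}$ are generated from $X_{0:s_{i-1}}$ and fresh randomness. So, given $\mathcal F_i$, the law of $X_{I_i}$ is $\nu_i=\mu(\,\cdot\,|X_S,X_{0:s_{i-1}})$ under $\mathbb P_\mu$, and $\pi_i$ under $\mathbb P_{\mathbb Q}$. Under both, $C_{I_i}$ is obtained from $X_{I_i}$ by the same kernel $\Gamma_i$, namely the forward pass continued from $C_{s_{i-1}}$.

Let $\Gamma_i^*$ be the conditional law of $X_{I_i}$ given $(\mathcal F_i,C_{I_i})$ under $\mathbb P_{\mathbb Q}$. The kernel $P_i=\Gamma_i\Gamma_i^*$ preserves $\pi_i$. Averaging over $C_{I_i}$, joint convexity bounds the $i$th term of (5) below by $\mathbb E_\mu H(\nu_i|\nu_iP_i)$. By (1),
$$2\sum_i\mathbb E_\mu\|\nu_i-\nu_iP_i\|^2\le\Delta(\mu). \tag{6}$$

Lemma 7 below gives $P_i(x,\cdot)\ge c_i\pi_i$ for all $x$, where $c_i>0$ depends only on $X_{s_{i-1}}$ and $X_{s_i}$. Then $\|\nu_iP_i-\pi_i\|\le(1-c_i)\|\nu_i-\pi_i\|$, and the triangle inequality yields
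$$\|\nu_i-\pi_i\|\le c_i^{-1}\|\nu_i-\nu_iP_i\| .$$
The same lemma shows that $c_i\ge c:=e^{-L(3w+2)}$ unless $V_t(X_t)>w$ for some $t\in s_{i-1}{:}s_i$. Each time lies in at most two of these ranges, so $\sum_i\mu(c_i<c)\le2n\tau_\mu(w)$.

*Step 3: coupling.* Draw $X_S$ from its marginal under $\mu$, and set $\bar X_S=X_S$. For $i=1,2,\dots$, draw $(X_{I_i},\bar X_{I_i})$ from a maximal coupling of $\nu_i$ and $\pi_i$. Then $X\sim\mu$ and $\bar X\sim\mu\Pi$. By (6), Cauchy–Schwarz and $\sum_i\ell_i^2\le Ln$,
$$n\,d(\mu,\mu\Pi)\le\sum_i\ell_i\,\mathbb E_\mu\|\nu_i-\pi_i\|\le2Ln\,\tau_\mu(w)+c^{-1}\sqrt{Ln\Delta(\mu)/2}.$$
The claim follows since $\sqrt L\le e^L$. ∎

### 3.3. An exchange coupling

**Lemma 6.** *Assume (B). If $\nu=\mu\Pi$ for some $\mu$, then*
$$d(\nu,\mathbb Q)\le2\tau_\nu(v)+2\tau_{\mathbb Q}(v)+2e^{2v}/L .$$

*Proof.* Let $X\sim\nu$ and $\tilde X\sim\mathbb Q$ be independent. Call $(t-1,t)$ the edge $t$, and assign the edges $(s_{i-1}+1){:}s_i$ to block $i$. An edge $t\in1{:}T$ is *regular* if $X_{t-1},\tilde X_{t-1}\in D_{t-1}(v)$ and $X_t,\tilde X_t\in D_t(v)$. Let $R_t$ be the indicator of this event, and put
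$$M_t=m_t(X_{t-1},X_t)\,m_t(\tilde X_{t-1},\tilde X_t).$$
Given the two paths, mark each regular edge independently with probability $e^{-2v}/M_t$. This number lies in $[e^{-2v},1]$. Mark also the edges $0$ and $T+1$. In each block with first marked edge $p$ and last marked edge $q>p$, exchange $X_t$ and $\tilde X_t$ for $p\le t<q$. Times in $S$ are never exchanged.

Given $(X_S,\tilde X_S)$, the joint density of the paths and the marks is proportional to a product of site factors $G_t(X_t)G_t(\tilde X_t)$ and of edge factors. An edge $t\in1{:}T$ contributes $e^{-2v}R_t$ if it is marked, and $M_t-e^{-2v}R_t$ otherwise. The edges $0$ and $T+1$ contribute $m_0(X_0)m_0(\tilde X_0)$ and $1$.

Site factors are unchanged by an exchange. Every edge factor is unchanged by an exchange at both of its ends. The factor of a marked edge is also unchanged by an exchange at one end only. So, for each configuration of marks, our transformation preserves the density. The second path after the exchange thus has law $\mathbb Q$, and it equals the original $X$ at every exchanged time.

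It remains to count the other times. There are $r$ of them in $S$. Within a block, their number is at most the number of edges lying before the first mark or after the last one, where all edges are counted once if there is no mark. Given the paths, the expected number of regular edges before the first mark is at most $e^{2v}-1$, and it is zero in the first block. The same bound holds after the last mark, with zero in the last block. The expected total number of irregular edges is at most $2n\{\tau_\nu(v)+\tau_{\mathbb Q}(v)\}$. Therefore
$$n\,d(\nu,\mathbb Q)\le r+2r(e^{2v}-1)+2n\{\tau_\nu(v)+\tau_{\mathbb Q}(v)\},$$
and $r\le n/L$. ∎

*Proof of Theorem 3.* Put $\delta=d(\mu,\mu\Pi)$. Then $\tau_{\mu\Pi}(v)\le\tau_\mu(v)+\delta$, so Lemma 6 gives
$$d(\mu,\mathbb Q)\le3\delta+2\tau_\mu(v)+2\tau_{\mathbb Q}(v)+2e^{2v}/L .$$
Bound $\delta$ by Lemma 5. ∎

### 3.4. Technical lemma

Fix a nonempty block $I_i=p{:}q$ of length $\ell$, with boundary values $x_{p-1}$ and $x_{q+1}$. Set
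$$\gamma(x_{p:q})=m_p(x_{p-1},x_p)\prod_{t=p}^qG_t(x_t)\,m_{t+1}(x_t,x_{t+1}),\qquad
z=\int\gamma\,\mathrm dx_{p:q},\qquad g=G_{p-1}(x_{p-1}).$$
Thus $\pi_i$ has density $\gamma/z$. When $p>0$, all we use about $C_{p-1}$ is that it contains $x_{p-1}$.

**Lemma 7.** *Under (B), $P_i(x,\cdot)\ge c_i\pi_i$ for all $x$ and all $N\ge2$, with $c_i=6^{-\ell}gz$. If some path with the given boundary values has $V_t\le w$ at all times in $(p-1){:}(q+1)$, then $c_i\ge e^{-L(3w+2)}$.*

*Proof.* As in Proposition 1, $\Gamma_i^*$ selects labels $b_{p:q}$ with probability
$$\frac1\Lambda\,\frac{\gamma(X_p^{b_p},\dots,X_q^{b_q})}{\prod_{t=p}^q\Phi_t(X_t^{b_t})},$$
where $\Lambda$ is the normalising sum. By symmetry, we may give the input path $x$ the label $1$ throughout the block. We keep only the $(N-1)^\ell$ label sequences that avoid $1$. They contribute equally, so consider $(2,\dots,2)$. The factors $\Phi_t(X_t^2)$ cancel against the density of the particles $X_t^2$, and we obtain
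$$P_i(x,\mathrm dx')\ge(N-1)^\ell\,\gamma(x')\,\mathbb E_{x,x'}[1/\Lambda]\,\mathrm dx'. \tag{7}$$
Under $\mathbb E_{x,x'}$, particles $1$ and $2$ follow $x$ and $x'$, and the others are drawn from $\Phi_t$ at each time.

To bound $\Lambda$, define
$$\alpha_p^j=\frac{m_p(x_{p-1},X_p^j)}{\Phi_p(X_p^j)},\qquad
\alpha_t^j=\frac{\sum_{j'}\alpha_{t-1}^{j'}G_{t-1}(X_{t-1}^{j'})\,m_t(X_{t-1}^{j'},X_t^j)}{\Phi_t(X_t^j)}\quad(t>p).$$
Let $A_t=\sum_j\alpha_t^j$ and $A_{p-1}=1$. Since $G_qm_{q+1}\le1$, we have $\Lambda\le A_q$.

The potentials of the particles sum to at most $N$ at each time. Hence $\Phi_p\ge(g/N)\,m_p(x_{p-1},\cdot)$, which also holds when $p=0$, and $\max_j\alpha_t^j\le N\max_j\alpha_{t-1}^j$. It follows that $\alpha_t^j\le N^{t-p+1}/g$ for every $j$. We use this bound for $j=1,2$.

For $j\ge3$, the particle $X_t^j$ is drawn from $\Phi_t$, so the conditional mean of $\alpha_t^j$ given the earlier particles is at most $A_{t-1}$. Thus
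$$\mathbb E_{x,x'}A_t\le N\,\mathbb E_{x,x'}A_{t-1}+2N^{t-p+1}/g,$$
and by induction $\mathbb E_{x,x'}\Lambda\le N^\ell(1+2\ell/g)\le(3N)^\ell/g$. Jensen's inequality in (7), with $(N-1)/N\ge1/2$, proves the first claim.

For the second, the sets $D_t(w)$, $t\in p{:}q$, are nonempty, so each has measure at least $e^{-w}$. On their product, $\gamma\ge e^{-w(2\ell+1)}$. Hence $gz\ge e^{-w(3\ell+2)}$, and we conclude using $\ell\le L-1$ and $6\le e^2$. ∎

## 4. Examples

In the following two families, $\mathcal X=\mathbb R^d$. The potential $G_t$ is the likelihood divided by its supremum, and $\mathrm dx_t$ is a constant multiple of Lebesgue measure, chosen so that (B) holds. The data are deterministic.

**(a) Stable autoregressions.** Let $X_t=F(X_{t-1})+\xi_t$, where $|F(x)|\le\rho|x|+c$ with $\rho<1$. The initial state and the i.i.d. innovations $\xi_t$ are nondegenerate Gaussian. Suppose that, for some $u_t\ge0$,
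$$-\log G_t(x)\le e^{c(1+|x|)}+u_t,\qquad \frac1n\sum_tu_t\le c .$$
Take for $\mu$ the prior law of the trajectory.

The model of [3, Section 6], with fixed parameters and autoregressive coefficient in $(-1,1)$, is of this form. There $Y_t\sim\text{Poisson}(e^{X_t})$, and the inequality $y|x|\le e^{|x|}+y\log y-y$ gives $-\log G_t(x)\le2e^{|x|}+2y_t\log y_t$. So any counts with a bounded average of $y_t\log y_t$ are allowed. For stochastic volatility, $Y_t\sim N(0,e^{X_t})$, one can take $u_t=y_t^4+|\log|y_t||$.

**(b) Random walks in noise.** Let $X_0=\xi_0$, $X_t=X_{t-1}+\xi_t$ and $Y_t=X_t+\eta_t$. The densities $f_\xi$ and $f_\eta$ are positive, continuous and bounded, with arbitrary tails. Choose a finite nondecreasing $\omega$ such that $f_\xi/\sup f_\xi$ and $f_\eta/\sup f_\eta$ are at least $e^{-\omega(s)}$ on the ball of radius $s$, and such that the unit ball has measure at least $e^{-\omega(0)}$ for $\mathrm dx_t=(\sup f_\xi)\,\mathrm dx$. With $\delta_t=|y_t-y_{t-1}|\vee1$ and $y_{-1}=0$, suppose that
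$$\frac1n\sum_t\omega(3\delta_t)\le c .$$
Take for $\mu$ the product of the uniform laws on the unit balls centred at the $y_t$. Here the hidden chain has no invariant probability.

**Proposition 8.** *In cases (a) and (b), Assumption (V) holds and $H(\mu|\mathbb Q)\le\kappa n$. The constant $\kappa$ and the function $\varphi$ do not depend on $T$, and depend on the data only through $c$.*

*Proof.* Let $\mathbb M$ be the prior, and put $\mathcal E(\mu)=H(\mu|\mathbb M)-\sum_t\mu(\log G_t)$. Then $H(\mu|\mathbb Q)=\mathcal E(\mu)+\log\mathcal Z$ and $\mathcal Z\le1$. So both $H(\mu|\mathbb Q)$ and $-\log\mathcal Z$ are at most $\mathcal E(\mu)$.

(a) Put $\chi_0=|X_0|$ and $\chi_t=c+|\xi_t|$. Under $\mathbb M$, $|X_t|\le\sum_{s\le t}\rho^{t-s}\chi_s$, and the $\chi_s$ are independent with all exponential moments. For every $\lambda>0$, it follows that $\sup_t\mathbb M(e^{\lambda|X_t|})<\infty$ and $\log\mathbb M(e^{\lambda\sum_t|X_t|})=O(n)$. The first bound gives $\mathcal E(\mathbb M)=O(n)$.

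The function $-\log m_t(x,x')$ is at most quadratic in $|x|\vee|x'|$. So, for $c'$ large,
$$V_t(x)=\exp\{c'(1+(|x|\vee1))\}+u_t$$
defines level functions; each nonempty level set contains the unit ball. With $\varphi(v)=\log(1+v)$, we have $\varphi(V_t(x))\le1+c'(2+|x|)+u_t$. Now (V) follows from $\mathbb Q\le\mathbb M/\mathcal Z$.

(b) Let $\Omega(x)=\omega(3(|x|\vee1))$ and $V_t(x)=\Omega(x-y_t)\vee\omega(3\delta_t)$. These are level functions, because $|x'-x|\le|x'-y_t|+\delta_t+|x-y_{t-1}|$ and each nonempty level set contains the unit ball around $y_t$. Moreover,
$$\mathcal E(\mu)\le\sum_t\{\omega(0)+\omega(3\delta_t)+\omega(1)\}\le3cn .$$
Choose an increasing sequence $v_i\ge i$ with $\mathbb P(\Omega(\eta_0)\ge v_i)\le e^{-2i}$, and let $\varphi(v)=\#\{i\ge1:v_i\le v\}$. Then $\varphi(v)\le v$ and $\mathbb E\,e^{\varphi(\Omega(\eta_0))}<\infty$. Since $m_t\le1$,
$$\mathbb Q\Big(\exp\sum_t\varphi(V_t(X_t))\Big)\le\frac{e^{cn}}{\mathcal Z}\prod_t\int e^{\varphi(\Omega(x_t-y_t))}G_t(x_t)\,\mathrm dx_t=e^{O(n)}.\qquad∎$$

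The distance $d$ cannot be replaced by total variation, even in case (a). Take independent standard Gaussian states observed in standard Gaussian noise, with $y_0=\sqrt n$ and all other observations zero. After $k$ sweeps from the prior, $X_0$ is one of at most $kN+1$ standard Gaussian draws. Its posterior is $N(\sqrt n/2,1/2)$, so mixing in total variation needs $kN$ exponential in $n$.

The next example shows that the double exponential in Theorem 2 is unavoidable.

**Example 9.** Let $\mathcal X=\{0,1\}$ with counting measure, and let $h=\lfloor n/\log n\rfloor$. Set $m_0(1)=e^{-n}$ and $G_0(0)=e^{-2n}$, all other values of the potentials being $1$. The hidden chain changes state with probability $n^{-2}$ at times $1\le t<h$, and with probability $1/2$ afterwards. The constants $V_0=2n$, $V_t=2\log n$ for $1\le t<h$, and $V_t=1$ for $t\ge h$ are level functions. So (V) holds with $\varphi(v)=v$ and $\kappa=5$.

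Let $\mu=\mathbb Q(\,\cdot\,|X_0=0)$. Since $e^{-2n}\le\mathbb Q(X_0=0)\le e^{-n}$, we have $H(\mu|\mathbb Q)\le2n$. Given that all particles at time $0$ equal $0$, a sweep is that of the model started from $0$, and it preserves $\mu$. Hence $\|\mu P^k-\mu\|\le kNe^{-n}$. Comparing the probabilities of $\{X_t=1\}$ for $t<h$ gives
$$d(\mu P^k,\mathbb Q)\ge\frac hn\Big(1-e^{-n}-\frac2n-kNe^{-n}\Big).$$
For large $n$, this exceeds $\varepsilon=1/(2\log n)$ whenever $k\le e^n/(4N)$. Taking $N=2$, any valid $K$ is at least $\frac18\exp\exp\{1/(2\varepsilon)\}$ for these values of $\varepsilon$.

## 5. Data generated by the model

In this section $G_t$ is proportional to $g_t(\cdot,Y_t)$, where $g_t>0$ is the observation density and $Y_{0:T}$ is drawn from the model. The sampler is in equilibrium, so its current trajectory and the data have the joint law specified by the model. Probabilities and expectations include the data.

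### 5.1. Ergodic averages

In equilibrium, tightness is automatic. No moment condition and no rate of ergodicity are needed.

**Theorem 10.** *Suppose that the model is time-homogeneous and the hidden chain is stationary. Let the transition density $m$ be positive, continuous and bounded, and let $g(\cdot,y)$ be positive, continuous and bounded for almost every $y$. For every $\varepsilon\in(0,1)$ there is a $K$, depending only on the model and $\varepsilon$, such that (3) holds with $\mu=\mathbb Q$ for all $T\ge0$, $N\ge2$ and $k\ge K$.*

*Proof.* Normalise so that (B) holds. The stationary density $m_0=\int m_0(x)m(x,\cdot)\,\mathrm dx$ is positive and continuous. Take increasing compact sets $E_j$ whose stationary probabilities are positive and tend to one. Let $v_{t,j}$ be the smallest $v\ge j$ such that $G_t$ and $m_0$ on $E_j$, $m$ on $E_j\times E_j$, and the measure of $E_1$ are all at least $e^{-v}$. It is almost surely finite, and nondecreasing in $j$.

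Put $V_t(x)=\inf\{v_{t,j}:x\in E_j\}$. Each $D_t(v)$ is empty or equal to some $E_j$ with $v_{t,j}\le v$, so these are level functions. By stationarity,
$$\mathbb E\,\tau_{\mathbb Q}(v)=\mathbb P(V_0(X_0)>v)=:\tau(v),$$
which does not depend on $T$ and tends to $0$. The right side of (4) is linear in the terms $\tau_\mu$ and $\tau_{\mathbb Q}$. The proof of Theorem 2(ii) therefore applies after averaging over the data, with this $\tau$ and with zero initial entropy. ∎

### 5.2. Update rates

The update rate at time $t$ is $\mathbb P(B_t'\ne B_t)$. If $\mathrm dx_t$ has no atoms, it is the probability that $X_t$ changes value, which is the quantity plotted in [3]. We denote it by $u_t^{\rm BS}$ for the kernel $P$.

We denote it by $u_t$ for the kernel without backward sampling. That kernel records the ancestor of each particle, the ancestor of $B_t$ being $B_{t-1}$. It draws $B'_T$ from $W_T$ and obtains $B_t'$ by tracing ancestors.

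Assumptions (B) and (V) are not needed below. Extend the hidden chain by a genuine step to time $T+1$. Let $\rho_t$ be any positive probability density for $(Y_t,X_{t+1})$, possibly depending on $Y_{0:t-1}$, and put
$$\zeta_t=\frac{g_t(X_t,Y_t)\,m_{t+1}(X_t,X_{t+1})}{\rho_t(Y_t,X_{t+1})}.$$

**Theorem 11.** *For positive densities and data generated by the model, in equilibrium, and for all $N\ge2$ and $0\le t\le T$,*
$$1-u_t^{\rm BS}\le\inf_{\lambda>0}\Big\{\frac\lambda N+\mathbb E\Big(1-\frac\lambda{\zeta_t}\Big)^+\Big\},
\qquad u_t\le\Big(1-\frac1N\Big)^{T-t+1}.$$
*If the model is stationary, then $\inf_T\min_{t\le T}u_t^{\rm BS}$ is positive for every $N\ge2$ and tends to $1$ as $N\to\infty$.*

*Proof.* For a $\sigma$-field $\mathcal G$, let $J(\mathcal G)=\mathbb E\sum_j\mathbb P(B_t=j|\mathcal G)^2$. By Jensen's inequality, $J$ increases with $\mathcal G$.

*With backward sampling.* By Proposition 1, $1-u_t^{\rm BS}=J(\sigma(C,Y))$. Let $\mathcal G=\sigma(C_{0:t},Y_{0:t},X_{t+1})$. Given $\mathcal G$, the later particles and observations are independent of $B_t$. Hence
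$$1-u_t^{\rm BS}\le J(\mathcal G)\le\mathbb P(B_t=\hat B),$$
where $\hat B$ is the most probable label given $\mathcal G$.

The law of $B_{0:t}$ given $(C_{0:t},Y_{0:t-1})$ is proportional to (2), with horizon $t$ and without the factor $G_t$. Summing successively over $b_0,\dots,b_{t-1}$ shows that $B_t$ is uniform under this conditioning.

We now use the change of measure behind converse bounds in channel coding [11]. Let $\mathbb P'$ be the law of $(C_{0:t},Y_{0:t},B_t,X_{t+1})$ obtained by drawing $(Y_t,X_{t+1})$ from $\rho_t$ instead. Under $\mathbb P'$, the label $B_t$ is uniform given $\mathcal G$, so $\mathbb P'(B_t=\hat B)=1/N$. Also $\mathrm d\mathbb P/\mathrm d\mathbb P'=\zeta_t$. Integrating the inequality $1\le\lambda/\zeta_t+(1-\lambda/\zeta_t)^+$ over $\{B_t=\hat B\}$ gives the first bound.

In the stationary case, take for $\rho_t$ the marginal density of $(Y_t,X_{t+1})$. The bound is then free of $t$ and $T$. With $\lambda=\sqrt N$, it tends to zero. It is below one for small $\lambda$, because $\lambda^{-1}\mathbb E\min(1,\lambda/\zeta_t)\to\mathbb E(1/\zeta_t)=1>1/N$ as $\lambda\to0$.

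*Without backward sampling.* Let $\mathcal G_s$ be generated by the particles, their ancestors and the data up to time $s$. Given $\mathcal G_s$, the label $B_s$ has law $W_s$. This is the defining property of the extended target [1], as written in [3, Section 2.3], with horizon $s$. In particular $u_t=1-J(\mathcal G_T)$.

Let $s\ge t$. Given $\mathcal G_s$, the $N$ ancestor labels of generation $s+1$ are independent with law $W_s$, and they are independent of the uniform label $B_{s+1}$. Once they are revealed, the conditional law of $B_t$ is the empirical law of $N$ independent draws from $\mathbb P(B_t\in\cdot\,|\mathcal G_s)$. This multiplies $1-J$ by exactly $1-1/N$. Revealing the rest of $\mathcal G_{s+1}$ can only decrease $1-J$ further. Since $1-J(\mathcal G_t)\le1-1/N$, induction gives the second bound. ∎

This accounts for the contrast seen in [3]. With backward sampling, the label of the reference particle at time $t$ can be inferred only from one observation and one transition, however long the record. Without it, each later generation supplies further evidence. Summing the second bound over $t$, a sweep without backward sampling changes fewer than $N$ states on average, for any $T$.

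## 6. Discussion and conclusions

Under the assumptions of Theorem 2, backward sampling gives an algorithm whose cost is linear in $T$ for a fixed average accuracy, from a cold start and with as few as two particles. This holds in models whose total variation mixing time is exponential in $T$. What remains slow there concerns only a small fraction of the time points.

The results have three limitations. Theorem 2(i) bounds the number of bad iterations but does not locate them; this is enough for ergodic averages, but not for a prescribed iterate. The constants are not meant for tuning: Example 9 shows that they must be very large in general, and useful rates will require more structure, such as log-concavity. Finally, static parameters are held fixed, and we do not address the mixing of a sampler that also updates them.

Corollary 4 reduces convergence from a cold start to tightness of the iterates. We do not know whether tightness always holds for the models of Theorem 10 when the sampler starts from the prior. It would also be of interest to find an analogue of (5) for residual or systematic resampling, and for ancestor sampling in non-Markovian models [9].

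## References

[1] Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72** 269–342.

[2] Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* **24** 842–872.

[3] Chopin, N. and Singh, S.S. (2015). On particle Gibbs sampling. *Bernoulli* **21** 1855–1883.

[4] Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* **119** 1235–1256.

[5] Holley, R. (1971). Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* **23** 87–99.

[6] Karjalainen, J., Lee, A., Singh, S.S. and Vihola, M. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

[7] Lee, A., Singh, S.S. and Vihola, M. (2020). Coupled conditional backward sampling particle filter. *Ann. Statist.* **48** 3066–3089.

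[8] Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Stat.* **42** 775–797.

[9] Lindsten, F., Jordan, M.I. and Schön, T.B. (2014). Particle Gibbs with ancestor sampling. *J. Mach. Learn. Res.* **15** 2145–2184.

[10] Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* **24** 857–866.

[11] Polyanskiy, Y., Poor, H.V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56** 2307–2359.

[12] Sheffield, S. (2005). Random surfaces. *Astérisque* **304**.

[13] Singh, S.S., Lindsten, F. and Moulines, E. (2017). Blocking strategies and stability of particle Gibbs samplers. *Biometrika* **104** 953–969.

[14] van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* **152** 161–166.

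[15] van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* **119** 3835–3861.

[16] Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23** 2500–2537.

[17] Whiteley, N. (2010). Discussion of "Particle Markov chain Monte Carlo methods". *J. R. Stat. Soc. B* **72** 306–307.
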